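# MINIMAX ESTIMATION OF TIME DEPENDENT DRIFT COEFFICIENTS FOR I.I.D. STOCHASTIC DIFFERENTIAL EQUATIONS WITH A VANISHING DIFFUSION COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ *i.i.d.* diffusions with drift $\sum_{k=1}^K\alpha_k(t)g_k(x)$ and diffusion coefficient $\sigma(t,x)$ on a fixed time interval. Comte and Genon-Catalot estimate functions $\alpha_k$ of regularity $\beta$ at the rate $N^{-2\beta/(2\beta+1)}$, under assumptions which allow $\sigma$ to vanish. We ask what the zeros of $\sigma$ change. For smooth $\sigma$, we find the minimax rate of every linear combination of the $\alpha_k$. The sample size $N$ is replaced by one of $N,N^2,N^4,N^6,\dots$, according to a pole order, and a data-driven estimator attains the rate. If the drift does not vanish at a simple zero and $\beta>1/2$, the rate becomes $N^{-2\beta}$. For the Cox-Ingersoll-Ross model with time dependent Feller index bounded by $\nu$, the rate is $N^{-2\beta/\nu}$, $N^{-2\beta/(\beta+1)}$ or $N^{-2\beta/(2\beta+1)}$ according as $\nu<1$, $\nu=1$ or $\nu>1$. Upper and lower bounds match up to constants.

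**Keywords and phrases:** Adaptive estimation. Degenerate diffusion coefficient. Feller condition. Inhomogeneous diffusions. Minimax rates. Singular experiments.

## 1. Introduction

Let $X_1,\dots,X_N$ solve the stochastic differential equations

$$dX_i(t)=\mu(t,X_i(t))dt+\sigma(t,X_i(t))dW_i(t),\qquad \mu(t,x)=\sum_{k=1}^K\alpha_k(t)g_k(x).\tag{1}$$

The Brownian motions $W_i$ are independent, and independent of the *i.i.d.* initial values $X_i(0)$. The paths are observed continuously on $[0,\tau]$, only the functions $\alpha_k$ are unknown, and $N\to\infty$.

Nonparametric drift estimation from independent paths is studied, for homogeneous equations, in Comte and Genon-Catalot (2020), Denis *et al.* (2021) and Marie and Rosier (2023). Della Maestra and Hoffmann (2022) treat space-time drifts with a uniformly elliptic noise. Model (1) is due to Comte and Genon-Catalot (2023). Their least squares estimator has squared $\mathbb L^2$-risk $O(N^{-2\beta/(2\beta+1)})$, where $\beta$ is the smallest regularity of the $\alpha_k$. They bound $\sigma$ from above only, and their contrast does not involve $\sigma$. Yet a path lying near a zero $z$ of $\sigma$ displays $\mu(t,z)$ almost without noise, and in model (1) the functions $\mu(\cdot,z)$ at $K$ suitable points determine the whole drift. Hence our question: *what is the optimal rate when $\sigma$ has zeros?*

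The closest results we know are parametric. A square-root diffusion reveals its constant boundary parameter exactly when it reaches the boundary. See Overbeck (1998) for branching diffusions, Jenkins (2024) for Wright-Fisher diffusions, and Cherny and Urusov (2006) for the underlying theory of separating times. In regression, weighted least squares estimators can beat the root-$N$ rate when the Fisher information is infinite (Sarantsev, 2026). With a time dependent coefficient, a visit to a zero reveals only one value of an unknown function. The frequency of the visits depends on that function, and there may be none. To our knowledge, the resulting minimax problem has not been studied.

We solve it in three situations.

1. **Smooth zeros of any multiplicities** (Theorems 1 and 2). For equal regularities, the minimax rate for $\sum_ku_k\alpha_k$ is $n^{-2\beta/(2\beta+1)}$ with $n=N^{\max(1,2q)}$. Here $q$ is the smallest pole order of $\sum_kv_kg_k/\sigma$ among vectors $v$ not orthogonal to $u$. We also give the rate for unequal regularities.
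2. **Simple zeros crossed at speed at least $b$** (Theorem 3). The rate for $\mu(\cdot,z)$ is $\min\{N^{-4\beta/(2\beta+1)},(Nb)^{-2\beta}\}$, uniformly in small $b$.
3. **The square-root zero** (Theorem 4). The rate has three regimes, and its exponent is discontinuous on both sides of the Feller threshold.

These rates can be faster than the parametric rate $1/N$. The laws of the observations are in general not equivalent, so the lower bounds use a change of measure which is stopped before any path comes too close to a zero.

Section 2 contains the assumptions and defines the pole orders. Section 3 builds two estimators and states the rates for smooth $\sigma$. Section 4 treats the square-root case, and Section 5 lists what remains open. Proofs are in Section 6. The classical results we use are stated in the Appendix (Section 7).

## 2. Notation, assumptions and preliminary results

**Notation.** We write $\mathbf a=(\alpha_1,\dots,\alpha_K)^T$ and $\mathbf g=(g_1,\dots,g_K)^T$. The law of the sample is $\mathbb P_{\mathbf a}$, the generator is $\mathcal L_t=\frac12\sigma^2\partial_x^2+\mu\partial_x$, and $\|\cdot\|$ is the norm of $\mathbb L^2([0,\tau])$. The length of an interval $J$ is $|J|$.

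Let $\ell$ be the largest integer smaller than $\beta>0$. The Hölder ball $\mathcal H(\beta,R)$ consists of the functions $f$ on $[0,\tau]$ with $\max_{j\le\ell}\|f^{(j)}\|_\infty\le R$ and $|f^{(\ell)}(t)-f^{(\ell)}(s)|\le R|t-s|^{\beta-\ell}$.

The $\alpha_k$ are always continuous and bounded by $R$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, never depend on $N$, $t$ or $\mathbf a$.

### 2.1. Assumptions

Except in Section 4, we assume the following.

**[A1]** The $g_k$ are linearly independent. The functions $g_k$, $\sigma$ and $\sigma\partial_x\sigma$ are continuous and have continuous bounded $x$-derivatives of every order $\ge1$.

**[A2]** There are a finite set $\mathcal Z\subset\mathbb R$ and integers $\gamma_z\ge1$ such that
$$c\,\varpi(x)\le|\sigma(t,x)|\le C(1+|x|)\varpi(x),\qquad \varpi(x)=\prod_{z\in\mathcal Z}\min(1,|x-z|)^{\gamma_z}.$$

**[A3]** $X_1(0)$ has moments of all orders and a bounded, continuous, positive density $p_0$.

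Thus $\sigma(t,\cdot)$ has a zero of multiplicity $\gamma_z$ at each $z\in\mathcal Z$, and no other zero.

**Proposition 1.** *Assume* **[A1]-[A3]**.

*(i) $\mathbb EX_1(t)^2\le C$, and $X_1(t)$ has a density $p_t\le C$. On each compact set, $p_t\ge c$.*

*(ii) Let $z\in\mathcal Z$. Almost surely, at every time $T$ such that $X_1(T)=z$, the path is differentiable and $X_1'(T)=\mu(T,z)$.*

*(iii) For $z\in\mathcal Z$ and every closed interval $J\subset[0,\tau]$,*
$$\mathbb P(z\in X_1(J))\gtrsim|J|\inf_J|\mu(\cdot,z)|.$$

### 2.2. Pole orders and effective sample sizes

For $v\in\mathbb R^K$, let $q(v)$ be the smallest integer $q\ge0$ such that
$$v^T\mathbf g^{(j)}(z)=0\quad\text{for all }z\in\mathcal Z\text{ and }0\le j<\gamma_z-q.$$
This is the largest order of a pole of $v^T\mathbf g/\sigma$. By Taylor's formula,
$$|v^T\mathbf g(x)/\sigma(t,x)|\lesssim(1+|x|)\min(1,\mathrm{dist}(x,\mathcal Z))^{-q(v)},\qquad x\notin\mathcal Z.\tag{2}$$
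For $u\ne0$, set
$$q^\star(u)=\min\{q(v):u^Tv\neq0\},\qquad n_q=N^{\max(1,2q)}.$$
Each $\mathcal V_q=\{v:q(v)\le q\}$ is a linear space. If $q=q^\star(u)\ge1$, then $u$ is orthogonal to $\mathcal V_{q-1}$, which means that
$$u\in\mathrm{span}\{\mathbf g^{(j)}(z):z\in\mathcal Z,\ 0\le j\le\gamma_z-q\}.\tag{3}$$

Unequal regularities are handled by the usual elimination argument for two flags of subspaces. Let $(e_k)$ be the canonical basis of $\mathbb R^K$.

**Lemma 1.** *Let $v_l$ minimize $q$ over $e_l+\mathrm{span}(e_1,\dots,e_{l-1})$, and let $(u_l)$ be the dual basis of $(v_l)$. Then $u_l\in\mathrm{span}(e_l,\dots,e_K)$ and $q^\star(u_l)=q(v_l)$.*

**Proof of Lemma 1.** The first claim holds because $v_1,\dots,v_{l-1}$ span the same space as $e_1,\dots,e_{l-1}$. Let $v=\sum_jc_jv_j\in\mathcal V_q$, and let $k$ be the last index with $c_k\ne0$. The choice of $v_k$ gives $q(v_k)\le q(v/c_k)\le q$, so $v-c_kv_k\in\mathcal V_q$. By iteration, $q(v_l)\le q(v)$ whenever $u_l^Tv=c_l\neq0$. □

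## 3. Definition and study of the estimators

Fix $u\neq0$. The target is $f=u^T\mathbf a$, and we write $n=n_{q^\star(u)}$. The choice $u=e_k$ gives $f=\alpha_k$.

### 3.1. Estimation contrast

We apply weighted least squares across the paths at each time. Set
$$\Sigma_N(t)=\sum_{i=1}^N\frac{\mathbf g(X_i(t))\mathbf g(X_i(t))^T}{\sigma^2(t,X_i(t))+e^{-N}},\qquad \Lambda(t)=\min\{1,\lambda_{\min}(\Sigma_N(t))^2\},$$
$$w_i(t)=\Lambda(t)\frac{u^T\Sigma_N(t)^{-1}\mathbf g(X_i(t))}{\sigma^2(t,X_i(t))+e^{-N}},\qquad Y(t)=\sum_{i=1}^N\int_0^tw_i\,dX_i,$$
with $w_i(t)=0$ if $\Sigma_N(t)$ is singular. The weights are continuous, so these integrals have versions which do not depend on $\mathbf a$ (Karandikar, 1995). As $\sum_iw_i\mathbf g(X_i)=\Lambda u$, we have
$$dY=\Lambda f\,dt+dM,\qquad d\langle M\rangle=V\,dt,\tag{4}$$
where $M$ is a continuous martingale and
$$V(t):=\sum_{i=1}^Nw_i^2(t)\sigma^2(t,X_i(t))\le\Lambda^2(t)\,u^T\Sigma_N(t)^{-1}u\le|u|^2.\tag{5}$$

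**Proposition 2.** *Under* **[A1]-[A3]**, *$\mathbb P(\Lambda(t)<1)\lesssim e^{-cN}$ and $\mathbb EV(t)^6\lesssim n^{-6}$.*

Let $(\varphi_j)_{j\ge1}$ be an orthonormal basis of $\mathbb L^2([0,\tau])$ made of continuous functions. Let $S_m=\mathrm{span}(\varphi_1,\dots,\varphi_m)$, and let $f_m$ be the projection of $f$ on $S_m$. The contrast $U(s)=\|s\|^2-2\int_0^\tau s\,dY$ is minimized over $S_m$ by
$$\widehat f_m=\sum_{j\le m}\Big(\int_0^\tau\varphi_j\,dY\Big)\varphi_j.$$

### 3.2. Model selection

When $q^\star(u)\ge1$, the process $V$ is governed by the few paths nearest to $\mathcal Z$, and we cannot rely on its concentration. We therefore use a random penalty:
$$\Theta_m=\int_0^\tau\sum_{j\le m}\varphi_j^2\,V\,dt,\qquad\mathrm{pen}(m)=4\Big(\Theta_m+\frac mn\Big),\qquad\widehat m\in\arg\min_{1\le m\le n}\{U(\widehat f_m)+\mathrm{pen}(m)\}.$$

**Theorem 1.** *Under* **[A1]-[A3]**,
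$$\mathbb E\|\widehat f_{\widehat m}-f\|^2\lesssim\min_{1\le m\le n}\Big(\|f-f_m\|^2+\frac mn\Big),\qquad n=N^{\max(1,2q^\star(u))}.$$
*With the Legendre basis, the risk is $\lesssim n^{-2\beta/(2\beta+1)}$ whenever $f$ lies in a Hölder ball of order $\beta>0$.*

### 3.3. Interpolation estimator

By Proposition 1(ii), each visit to $z$ gives one exact value of $\mu(\cdot,z)$. We interpolate these values on the smallest neighbourhood which contains enough of them. Krieg *et al.* (2022) use this device for *i.i.d.* uniform nodes. Here the intensity of the nodes depends on the unknown function and may vanish.

We describe the estimator for a general function $\phi$ on an interval $I\subset[0,\tau]$. Fix an integer $r\ge1$ and a power of two $D\ge8r^2(2r+3)$.

- A closed dyadic subinterval of $I$ is *visited* if some path equals $z$ at some time in it. Its *node* is the first such time.
- A dyadic interval $Q$ is *good* if at least $2r+1$ of its $D$ equal parts are visited.
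- For good $Q$, let $P_Q$ be the polynomial of degree at most $r$ which interpolates $\phi$ at the nodes of the first, third, ..., $(2r+1)$-th visited parts.

Given $H\in\{2^{-j}|I|:j\ge0\}$, set $\check\phi_H(t)=P_Q(t)$, where $Q$ is the shortest good interval containing $t$ with $|Q|\le H$. If there is none, set $\check\phi_H(t)=0$.

**Proposition 3.** *Let $\phi\in\mathcal H(\beta,R)$ with $\beta\le r$. Assume that its values at the nodes can be computed from the paths, and that $\mathbb P(X_1(t)=z)=0$ for $t\in I$. Assume also that, for some $\rho>0$ and all closed intervals $J\subset I$,*
$$\mathbb P(z\in X_1(J))\gtrsim|J|^\rho\inf_J|\phi|.\tag{6}$$

*(i) If $|\phi|\ge b>0$ and $H=|I|$, then $\mathbb E\int_I(\check\phi_H-\phi)^2\lesssim(Nb)^{-2\beta/\rho}$.*

*(ii) If $\rho=1$, then $\mathbb E\int_I(\check\phi_H-\phi)^2\lesssim H^{2\beta}+(NH)^{-2}$.*

*The constants do not depend on $b$ or $H$.*

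### 3.4. Minimax rates

Fix $\beta_1,\dots,\beta_K>0$. For $b\ge0$, let $\mathcal A_b$ be the set of $\mathbf a\in\prod_k\mathcal H(\beta_k,R)$ such that $|\mu(t,z)|\ge b$ for all $t$ and all $z\in\mathcal Z$ with $\mathbf g(z)\ne0$. Thus $\mathcal A_0$ is the whole product of balls. Define
$$\mathcal R_N(u,b)=\inf_{\widetilde f}\sup_{\mathbf a\in\mathcal A_b}\mathbb E_{\mathbf a}\|\widetilde f-u^T\mathbf a\|^2,\qquad\beta(v)=\max\{\beta_k:e_k^Tv\ne0\},$$
where the infimum is over all estimators.

**Theorem 2.** *Under* **[A1]-[A3]**, *for every $u\ne0$,*
$$\mathcal R_N(u,0)\asymp\max_{v:\,u^Tv\ne0}\ n_{q(v)}^{-2\beta(v)/(2\beta(v)+1)}.$$
*The rate is attained by an estimator which uses neither $R$ nor the values of the $\beta_k$, but only their ordering. If all $\beta_k$ equal $\beta$, the rate is $n_{q^\star(u)}^{-2\beta/(2\beta+1)}$.*

**Theorem 3.** *Assume* **[A1]-[A3]**, *with all $\gamma_z=1$ and all $\beta_k=\beta$. There is $b_0>0$ such that, for every $u\neq0$ and uniformly in $b\in[0,b_0]$,*
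$$\mathcal R_N(u,b)\asymp\begin{cases}\min\{N^{-4\beta/(2\beta+1)},\,(Nb)^{-2\beta}\}&\text{if }u\in\mathrm{span}\{\mathbf g(z):z\in\mathcal Z\},\\ N^{-2\beta/(2\beta+1)}&\text{otherwise.}\end{cases}$$

### 3.5. Discussion about rates

For equal regularities, the classical rate is optimal for the whole vector $\mathbf a$ if and only if $v^T\mathbf g/\sigma$ has no pole for some $v\neq0$. Otherwise, $N$ paths are worth at least $N^2$ for every coefficient.

Take $\mathbf g(x)=(1,x)^T$, the first example of Comte and Genon-Catalot (2023), with $\beta_1=\beta_2$. Theorem 2 gives these effective sample sizes.

| $\sigma(x)$ | for $\alpha_1$ | for $\alpha_2$ |
|---|---|---|
| $1$ | $N$ | $N$ |
| $x/\sqrt{1+x^2}$ | $N^2$ | $N$ |
| $(x^2-1)/(1+x^2)$ | $N^2$ | $N^2$ |
| $x^2/(1+x^2)$ | $N^4$ | $N^2$ |

Now take $\sigma(x)=(x-1)/\sqrt{1+x^2}$ and $\beta_1\le\beta_2$. The rate for $\alpha_1$ is $N^{-4\beta_1/(2\beta_1+1)}+N^{-2\beta_2/(2\beta_2+1)}$. When $\beta_1\ge1/2$, it is set by the regularity of the *other, smoother* coefficient.

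In Theorem 3 with fixed $b>0$, the crossings improve the rate exactly when $\beta>1/2$. The rate is then $N^{-2\beta}$, that of $N$ noiseless evaluations.

**Remark 1.** The passage from $N$ to $N^2$ does not require continuous observation. Let $f=\mu(\cdot,z)$ have regularity $\beta\ge1/2$, and observe the paths on a regular grid $(t_l)$ of step $\Delta\le1/N$. On $[t_l,t_{l+1}]$, follow the path $X_{i(l)}$ nearest to $z$ at time $t_l$. Project the step function of its difference quotients on the Legendre space $S_m$.

Proposition 1(i) and formula (7) below give $\mathbb E(X_{i(l)}(t)-z)^2\lesssim N^{-2}$ on this interval. Hence the drift of the followed path differs from $f$ by $O(N^{-2})$ in mean square, and the noise of each coefficient has variance $O(N^{-2})$. The risk is thus $\lesssim m^{-2\beta}+\Delta^{2(\beta\wedge1)}+m/N^2$. For $m\asymp N^{2/(2\beta+1)}$, this is $O(N^{-4\beta/(2\beta+1)})$.

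## 4. The square-root diffusion coefficient

A standard instance of (1) with a vanishing $\sigma$ is the Cox-Ingersoll-Ross model with time dependent drift (Hull and White, 1990):
$$dX_i(t)=(\alpha_1(t)+\alpha_2(t)X_i(t))dt+\sqrt{2X_i(t)}\,dW_i(t),\qquad X_i(0)=x_0\ge0.$$
In this normalization, $\alpha_1$ is the Feller index and the Feller condition reads $\alpha_1\ge1$. For $0<\nu_0<\nu<R$, set
$$\mathcal C_\nu=\{\mathbf a\in\mathcal H(\beta,R)^2:\nu_0\le\alpha_1\le\nu\}.$$
The paths need some time to spread out from $x_0$, so we measure the risk on $I=[t_0,\tau]$, with $0<t_0<\tau$ fixed.

**Theorem 4.** *For every $\beta>0$,*
$$\inf_{\widetilde\alpha_1}\sup_{\mathbf a\in\mathcal C_\nu}\mathbb E_{\mathbf a}\int_I(\widetilde\alpha_1-\alpha_1)^2\asymp\begin{cases}N^{-2\beta/\nu}&\text{if }\nu<1,\\N^{-2\beta/(\beta+1)}&\text{if }\nu=1,\\N^{-2\beta/(2\beta+1)}&\text{if }\nu>1.\end{cases}$$
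*For $\nu<1$, one estimator attains the rate for all $\nu$ and all $\beta\le r$.*

The exponents have a simple interpretation. A path reaches $0$ in a time window of length $h$ with probability of order $(1-\alpha_1)_+h^{\alpha_1}$. For $\nu<1$, the visits are thus about $N^{-1/\nu}$ apart in the worst case. For $\nu=1$, a dip of depth $h^\beta$ below the threshold produces visits as soon as $Nh^{\beta+1}$ is large.

## 5. Concluding remarks

The zeros of $\sigma$ change the minimax rate in model (1) through two mechanisms. Paths near a zero lower the noise level, and paths which reach it give exact values.

Several questions remain. The lower bound of Section 6.6 holds for every small $b$, all multiplicities and all regularities. For $b>0$, we have matched it only for simple zeros and equal regularities. At a multiple zero, the higher order behaviour of a crossing path mixes time and space derivatives of $\mu$, and other exponents may appear. We have not given a data-driven choice between our two estimators, nor of $H$ when $\nu=1$. Remark 1 gives a sufficient sampling step, but not the minimax rate for every step.

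## 6. Proofs

### 6.1. Proof of Proposition 1

(i) The moment bound is standard for Lipschitz coefficients. With $\xi^x$ as in Section 7.1, a change of variables gives
$$p_t(x)=\mathbb E[p_0(\xi^x(t))\,\partial_x\xi^x(t)].$$
The process $\partial_x\xi^x$ starts from $1$ and solves a linear equation with bounded coefficients. It is therefore positive, with $\mathbb E\partial_x\xi^x(t)\le C$ and $\mathbb E|\log\partial_x\xi^x(t)|\le C$. The first bound gives $p_t\le C$. For $x$ in a compact set, the event $\{|\xi^x(t)|\le C',\ \partial_x\xi^x(t)\ge1/C'\}$ has probability at least $1/2$ for large $C'$. This gives $p_t(x)\ge c$.

(ii) Put $U=X_1-z$ and $\phi=\mu(\cdot,z)$. Since $\sigma(t,z)=0$, we have $dU=\phi\,dt+U(\lambda\,dt+\vartheta\,dW_1)$, where $\lambda,\vartheta$ are bounded difference quotients of $\mu,\sigma$. Let $\mathcal E$ be the stochastic exponential of $\int\lambda\,dt+\int\vartheta\,dW_1$. By variation of constants, almost surely and for all $s,t$,
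$$U(t)=\mathcal E(t)\Big(\frac{U(s)}{\mathcal E(s)}+\int_s^t\frac{\phi(y)}{\mathcal E(y)}dy\Big).\tag{7}$$
Take $s=T$, divide by $t-T$ and let $t\to T$.

(iii) Let $J=[s,s+h]$. By symmetry, assume $\kappa=\inf_J\phi>0$. By Doob's inequality, there is $C_0$ such that $\sup_J\mathcal E/\mathcal E(s)\le C_0$ with probability at least $1/2$, conditionally on the past at time $s$. If also $-\kappa h/C_0\le U(s)\le0$, then (7) gives $U(s+h)\ge0$, so $U$ vanishes in $J$. By (i), the condition on $U(s)$ has probability $\gtrsim\kappa h$. □

### 6.2. Proof of Proposition 2

Fix $t$. By linear independence, there are points $y_1,\dots,y_K$ such that the $\mathbf g(y_k)$ form a basis. Choose small disjoint compact intervals $B_k$ around them such that $\sum_k(v^T\mathbf g(x_k))^2\ge c|v|^2$ whenever $x_k\in B_k$.

Let $\mathcal O$ be the event that each $B_k$ contains at least $cN$ of the $X_i(t)$. For small $c$, Proposition 1(i) and Hoeffding's inequality give $\mathbb P(\mathcal O^c)\lesssim e^{-cN}$. As $\sigma$ is bounded on the $B_k$, we have $\lambda_{\min}(\Sigma_N(t))\gtrsim N$ on $\mathcal O$. This proves the first claim. With (5), it also proves the second when $q^\star(u)=0$.

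Let now $q=q^\star(u)\ge1$ and $1/N\le\delta\le1$. Let $\mathcal O_\delta$ be the event that each interval
$$[z+(2l-1)\delta,\ z+2l\delta],\qquad z\in\mathcal Z,\ 1\le l\le\gamma_z,$$
contains one of the $X_i(t)$, say $x_{z,l}$. By Proposition 1(i), $\mathbb P(\mathcal O_\delta^c)\lesssim e^{-cN\delta}$.

On $\mathcal O\cap\mathcal O_\delta$, take $v$ with $v^T\Sigma_N(t)v\le1$. Then $|v|\lesssim1$ and
$$|v^T\mathbf g(x_{z,l})|\le(\sigma^2(t,x_{z,l})+e^{-N})^{1/2}\lesssim\delta^{\gamma_z}.$$
By Taylor's formula, the polynomial $y\mapsto\sum_{j<\gamma_z}v^T\mathbf g^{(j)}(z)\delta^jy^j/j!$ is $O(\delta^{\gamma_z})$ at $\gamma_z$ points of $[1,2\gamma_z]$ which are at least $1$ apart. By Lagrange interpolation, its coefficients are $O(\delta^{\gamma_z})$. Thus $|v^T\mathbf g^{(j)}(z)|\lesssim\delta^{\gamma_z-j}$, and (3) gives $|u^Tv|\lesssim\delta^q$. Therefore
$$V(t)\le u^T\Sigma_N(t)^{-1}u=\sup\{(u^Tv)^2:v^T\Sigma_N(t)v\le1\}\lesssim\delta^{2q}.$$
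Since $V\le|u|^2$ always, we obtain $\mathbb P(V(t)>C\delta^{2q})\lesssim e^{-cN\delta}$ for all $\delta\ge1/N$. Hence all moments of $N^{2q}V(t)$ are bounded. □

### 6.3. Proof of Theorem 1

Write $\widehat f=\widehat f_{\widehat m}$, $\varepsilon_j=\int_0^\tau\varphi_j\,dM$ and $\chi_k^2=\sum_{j\le k}\varepsilon_j^2$. By (4) and the definition of $\widehat m$, for $m\le n$,
$$\|\widehat f-\Lambda f\|^2\le\|f_m-\Lambda f\|^2+\mathrm{pen}(m)-\mathrm{pen}(\widehat m)+2\|\widehat f-f_m\|\,\chi_{m\vee\widehat m}.$$
The last term is at most $\frac12\|\widehat f-\Lambda f\|^2+\frac12\|f_m-\Lambda f\|^2+4\chi_{m\vee\widehat m}^2$. Also $\mathrm{pen}(m\vee\widehat m)\le\mathrm{pen}(m)+\mathrm{pen}(\widehat m)$. This standard argument (see Baraud *et al.*, 2001) yields
$$\|\widehat f-\Lambda f\|^2\le3\|f_m-\Lambda f\|^2+4\,\mathrm{pen}(m)+8\sum_{k\ge1}\Big(\chi_k^2-\Theta_k-\frac kn\Big)_+.\tag{8}$$
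Proposition 2 gives $\mathbb E\,\mathrm{pen}(m)\lesssim m/n$ and $\mathbb E\|f-\Lambda f\|^2\lesssim1/n$. It remains to bound the sum.

Let $\mathcal K_k(t,s)=\sum_{j\le k}\varphi_j(t)\varphi_j(s)$. By Itô's formula,
$$\chi_k^2-\Theta_k=2\int_0^\tau\zeta_k\,dM,\qquad\zeta_k(t)=\int_0^t\mathcal K_k(t,s)\,dM(s).$$
Denote by $[\,\cdot\,]_p$ the norm of $\mathbb L^p(\mathbb P)$. The Burkholder-Davis-Gundy, Minkowski and Hölder inequalities give
$$[\zeta_k(t)]_{12}^2\lesssim\int_0^\tau\mathcal K_k^2(t,s)[V(s)]_6\,ds\lesssim\frac{\mathcal K_k(t,t)}n,$$
$$[\chi_k^2-\Theta_k]_6^2\lesssim\int_0^\tau[\zeta_k(t)]_{12}^2[V(t)]_6\,dt\lesssim\frac k{n^2}.$$
As $(x-y)_+\le x^6/y^5$ for $y>0$, the $k$-th term of the sum in (8) has expectation $\lesssim1/(nk^2)$. This proves the oracle inequality. The rate follows from Jackson's theorem (Section 7.3). □

### 6.4. Proof of Proposition 3

The nodes used in a good interval $Q$ are at least $|Q|/D$ apart, so the interpolation operator is bounded in sup norm by a constant. It reproduces the Taylor polynomial of $\phi$. Hence
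$$\sup_Q|P_Q-\phi|\lesssim|Q|^\beta.\tag{9}$$
By (6) and independence, an interval $J$ is not visited with probability at most $\exp(-cN|J|^\rho\inf_J|\phi|)$.

Fix a non-dyadic $t\in I$. Almost surely, no path equals $z$ near time $t$, so only finitely many good intervals contain $t$.

(i) Let $Q_j\ni t$ be the dyadic interval of length $2^{-j}|I|$. If it is not good, one of its parts is not visited. This has probability at most $D\exp(-cNb2^{-j\rho})$. If $Q_j$ is the shortest good interval, then $Q_{j+1}$ is not good. If there is none, then $Q_0$ is not good and the error is at most $R$. By (9),
$$\mathbb E(\check\phi_H(t)-\phi(t))^2\lesssim\sum_{j\ge0}2^{-2j\beta}\exp(-cNb2^{-j\rho})\lesssim(Nb)^{-2\beta/\rho}.$$

(ii) Let $Q\ni t$ be the dyadic interval of length $H$, and $\kappa=\max_Q|\phi|=|\phi(t^*)|$. The error is $O(H^\beta)$ unless the default value $0$ is used. In that case $Q$ is not good and the error is at most $\kappa$.

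We may assume $\kappa\ge C_1H^\beta$, with $C_1$ so large that a Taylor polynomial $P$ of $\phi$ satisfies $\sup_Q|\phi-P|\le\kappa/8$. Markov's inequality (Section 7.3) gives $\sup_Q|P'|\le9r^2\kappa/(4H)$. At points of $Q$ within $H/(8r^2)$ of $t^*$, we therefore have
$$|\phi|\ge\kappa-\kappa/4-9\kappa/32\ge\kappa/4.$$
By the choice of $D$, this set contains at least $2r+1$ of the parts of $Q$. So $Q$ fails to be good with probability $\lesssim e^{-cNH\kappa}$. Finally, $\kappa^2e^{-cNH\kappa}\lesssim(NH)^{-2}$. □

### 6.5. Two useful lemmas

Both lemmas apply under **[A1]** and in the model of Section 4. Let $J=[s,s+h]$, let $F\subset\mathbb R$ be closed, and set $\pi=\mathbb P_{\mathbf a}(X_1(J)\cap F\neq\emptyset)$.

**Lemma 2.** *Let $\mathbf a=\mathbf a'$ outside $J$, and suppose that $(\mathbf a'-\mathbf a)^T\mathbf g=\sigma\theta$ on $J\times F^c$ for a measurable function $\theta$. Then the total variation distance satisfies*
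$$d_{TV}(\mathbb P_{\mathbf a},\mathbb P_{\mathbf a'})\le N\pi+\tfrac12\sqrt{\mathfrak I},\qquad\mathfrak I=N\int_J\mathbb E_{\mathbf a}[\theta^2(t,X_1(t))\mathbf 1_{X_1(t)\notin F}]\,dt.$$

**Proof of Lemma 2.** Assume $\mathfrak I<\infty$, and let $X=(X_i)$ solve (1) with parameter $\mathbf a$ under $\mathbb P$. Let $S$ be the first $t\in J$ at which some path is in $F$ or $\sum_i\int_s^t\theta^2(y,X_i(y))dy$ reaches $k$. Put $S=\infty$ if there is no such time. Then $\mathbb P(S<\infty)\le N\pi+\mathfrak I/k$.

Let $\theta_i(t)=\theta(t,X_i(t))\mathbf 1_{t\in J,\,t<S}$. By Novikov's criterion,
$$d\mathbb Q=\exp\Big(\sum_i\int\theta_i\,dW_i-\frac12\sum_i\int\theta_i^2\,dt\Big)d\mathbb P$$
defines a probability. We have $\mathbb E\log(d\mathbb P/d\mathbb Q)\le\mathfrak I/2$, so Pinsker's inequality gives $d_{TV}(\mathbb P,\mathbb Q)\le\frac12\sqrt{\mathfrak I}$.

Under $\mathbb Q$ and up to time $S\wedge\tau$, $X$ solves (1) with parameter $\mathbf a'$ and Brownian motions $W_i-\int\theta_i\,dt$. By pathwise uniqueness, it coincides on $\{S=\infty\}$ with the strong solution of that system. For any measurable set $B$ of paths, it follows that
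$$\mathbb P_{\mathbf a'}(B)\ge\mathbb Q(X\in B,\ S=\infty)\ge\mathbb P_{\mathbf a}(B)-\mathbb P(S<\infty)-\tfrac12\sqrt{\mathfrak I}.$$
Let $k\to\infty$. □

**Lemma 3.** *Let $G\ge0$ be continuous, at least $1$ on $F$, and equal to a $C^2$ function on the closure of $F^c$. Then*
$$\pi\le\mathbb EG(X_1(s))+\int_J\mathbb E[|\mathcal L_tG|(X_1(t))\mathbf 1_{X_1(t)\notin F}]\,dt.$$

**Proof of Lemma 3.** Let $T$ be the first time from $s$ on at which $X_1\in F$. Then $\pi\le\mathbb EG(X_1(T\wedge(s+h)))$. Apply Itô's formula, localization and Fatou's lemma. □

We shall use the function $G_\delta(x)=\delta^2/(\delta^2+x^2)$. Direct differentiation gives, with a numerical constant,
$$\delta|G_\delta'|+|xG_\delta'|+\delta|xG_\delta''|+x^2|G_\delta''|\lesssim G_\delta.\tag{10}$$

### 6.6. Proof of Theorems 2 and 3

#### 6.6.1. Upper bounds

Order the coordinates so that $\beta_1\le\dots\le\beta_K$, and use the bases of Lemma 1. Then $\beta(v_l)=\beta_l$. The function $u_l^T\mathbf a$ only involves $\alpha_l,\dots,\alpha_K$, so it lies in $\mathcal H(\beta_l,CR)$. By Theorem 1 and Lemma 1, it is estimated with risk $\lesssim n_{q(v_l)}^{-2\beta_l/(2\beta_l+1)}$. We substitute these estimators in
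$$u^T\mathbf a=\sum_{l:\,u^Tv_l\ne0}(u^Tv_l)\,u_l^T\mathbf a.$$
This gives the upper bound of Theorem 2.

In Theorem 3, $q^\star(u)$ equals $1$ if $u$ is in the span of the $\mathbf g(z)$, and $0$ otherwise. Theorem 1 gives the two bounds which do not involve $b$. If $u=\sum_zc_z\mathbf g(z)$, then $u^T\mathbf a=\sum_zc_z\mu(\cdot,z)$, where we may omit the $z$ with $\mathbf g(z)=0$. By Proposition 1, Proposition 3(i) applies to each $\mu(\cdot,z)$ with $\rho=1$. This gives the bound $(Nb)^{-2\beta}$.

#### 6.6.2. Lower bounds

Fix $v$ with $u^Tv\ne0$, and write $q=q(v)$, $\beta=\beta(v)$. Set
$$h_*=N^{-1/(2\beta+1)}\ \text{ if }q=0,\qquad h_*=\min\{N^{-2q/(2\beta+1)},(Nb)^{-1}\}\ \text{ if }q\ge1.$$
We prove that $\mathcal R_N(u,b)\gtrsim h_*^{2\beta}$. Both theorems follow, since $(q(v),\beta(v))$ takes finitely many values.

Let $\epsilon,\epsilon'\in(0,1)$. Cut $[0,\tau]$ into $m=\lceil\tau/(\epsilon h_*)\rceil$ intervals $J_l$ of length $h\le\epsilon h_*$. Fix a smooth nonzero $\psi$ with values in $[0,1]$ and compact support in $(0,1)$, and let $\psi_l$ be its affine copy on $J_l$.

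Choose a vector $e$ with $|e^T\mathbf g(z)|\ge1$ whenever $z\in\mathcal Z$ and $\mathbf g(z)\ne0$, and a constant $C_1\ge0$ bounding all the $|v^T\mathbf g(z)|$. With $A=\epsilon'h^\beta$, define
$$\mathbf a_\omega=(b+C_1A)e+A\sum_{l=1}^m\omega_l\psi_l\,v,\qquad\omega\in\{0,1\}^m.$$
Every coordinate on which $v$ is nonzero has $\beta_k\le\beta$. Hence $\mathbf a_\omega\in\mathcal A_b$ for $b\le b_0$, if $b_0$ and $\epsilon'$ are small. Moreover, $|\mu(t,z)|\lesssim b+A$ for $z\in\mathcal Z$.

Let $\omega,\omega'$ differ only at $l$. We apply Lemma 2 on $J_l$ with $\theta=\pm A\psi_l\,v^T\mathbf g/\sigma$ off $\mathcal Z$, and $\theta=0$ on $\mathcal Z$. The constants in the two cases below do not depend on $\epsilon,\epsilon',b$.

- **Case $q=0$.** Here $v^T\mathbf g$ vanishes on $\mathcal Z$, so we may take $F=\emptyset$. By (2), $\mathfrak I\lesssim NhA^2\le\epsilon'^2$.

- **Case $q\ge1$.** Take $\delta=\epsilon/N$ and $F=\{x:\mathrm{dist}(x,\mathcal Z)\le\delta\}$. By (2) and Proposition 1(i),
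$$\mathfrak I\lesssim NhA^2\delta^{1-2q}\le\epsilon'^2\epsilon^{1-2q}.$$
For each $z$, apply Lemma 3 to $[z-\delta,z+\delta]$ and $G=2G_\delta(\cdot-z)$. Since $|\mu(t,x)-\mu(t,z)|+|\sigma(t,x)|\lesssim|x-z|$, (10) gives $|\mathcal L_tG|\lesssim(1+(b+A)/\delta)G$. Also $\mathbb EG(X_1(t))\lesssim\delta$. Therefore
$$N\pi\lesssim N\delta+Nhb+NhA\le2\epsilon+\epsilon'.$$
We used $Nh^{\beta+1}\le1$, which holds because $2q(\beta+1)>2\beta+1$.

Choose $\epsilon$ small, then $\epsilon'$ small. In both cases $d_{TV}(\mathbb P_{\mathbf a_\omega},\mathbb P_{\mathbf a_{\omega'}})\le1/2$. Assouad's lemma (Section 7.3) gives $\mathcal R_N(u,b)\gtrsim(u^Tv)^2A^2\asymp h_*^{2\beta}$. □

### 6.7. Proof of Theorem 4

Write $X=X_1$. Suppose that $\nu_0\le\lambda\le\alpha_1\le\nu$. By Section 7.2, $X$ lies between the processes with constant coefficients $(\lambda,-R)$ and $(\nu,R)$. Their explicit laws give
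$$x^\nu\lesssim\mathbb P(X(t)\le x)\lesssim x^\lambda,\qquad t\in I,\ 0<x\le1,\tag{11}$$
with constants independent of $\lambda$. They also give $\mathbb EX(t)\le C$.

#### 6.7.1. Upper bounds

**Case $\nu>1$.** For small $x_1$ and large $x_2$, (11) shows that $X(t)$ falls in each of $B_1=[0,x_1]$ and $B_2=[2x_1,x_2]$ with probability at least $c$. The first part of Section 6.2 then yields Proposition 2 on $I$, with $n=N$. The proof of Theorem 1 uses nothing else about the model, and gives the rate.

**Case $\nu\le1$.** We check the assumptions of Proposition 3 for $z=0$, $\phi=\alpha_1-1$ and $\rho=\nu$. By (11), $X(s)>0$ almost surely for each $s\in I$.

The values of $\phi$ at the nodes are obtained as in the constant coefficient case (Overbeck, 1998; Jenkins, 2024). Let $T$ be the first zero of $X$ after a dyadic point $s$, and $L(t)=\int_s^tdy/X(y)$. For $t<T$, Itô's formula and the Dambis-Dubins-Schwarz theorem give, for a Brownian motion $B$,
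$$\log X(t)=\log X(s)+\int_s^t\phi\,dL+\int_s^t\alpha_2(y)\,dy+\sqrt2\,B(L(t)).$$
On $\{T\le\tau\}$, the left side tends to $-\infty$ as $t\uparrow T$, which forces $L(t)\to\infty$. As $\phi$ is continuous and $B(L)/L\to0$,
$$\phi(T)=\lim_{t\uparrow T}\frac{\log X(t)}{L(t)}.$$

To prove (6), let $J=[s,s+h]$ and $\kappa=\inf_J|\phi|>0$. Note that $\kappa<1$. On $J$, $X$ is dominated by the process with coefficients $(1-\kappa,R)$ started from $X(s)$. We have $(1-e^{-Rh})/R\ge he^{-R\tau}$. By Section 7.2, given $X(s)\le h/\tau$, the dominating process vanishes in $J$ with probability at least
$$\mathbb P(\Gamma_\kappa\ge e^{R\tau}/\tau)\gtrsim\kappa,$$
because $1/\Gamma(\kappa)\ge\kappa$. By (11), $\mathbb P(X(s)\le h/\tau)\gtrsim h^\nu$. This proves (6).

We estimate $\alpha_1$ by $1+\check\phi_H$. If $\nu<1$, use Proposition 3(i) with $b=1-\nu$. If $\nu=1$, use Proposition 3(ii) with $H\asymp N^{-1/(\beta+1)}$.

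#### 6.7.2. Lower bounds

Let $h_*$ be $N^{-1/\nu}$, $N^{-1/(\beta+1)}$ or $N^{-1/(2\beta+1)}$ according as $\nu<1$, $\nu=1$ or $\nu>1$. Cut $I$ into $m=\lceil|I|/(\epsilon h_*)\rceil$ intervals $J_l$ of length $h$. Take
$$\alpha_1=\nu-A\sum_l\omega_l\psi_l,\qquad\alpha_2=0,\qquad A=\epsilon h^\beta.$$
For small $\epsilon$, these parameters belong to $\mathcal C_\nu$. By Assouad's lemma, it suffices to show that neighbouring laws are within $1/2$ in total variation.

We apply Lemma 2 on $J_l$ with $F=(-\infty,\delta]$, taking for $\mathbf a$ the neighbour with $\omega_l=0$. Then $\theta^2\le A^2/(2x)$, and $\mathcal L_t=x\partial_x^2+\nu\partial_x$ on $J_l$. For a decreasing $C^1$ function $G$ vanishing at infinity, we use
$$\mathbb EG(X(t)\vee\delta)=\int_\delta^\infty|G'(x)|\,\mathbb P(X(t)\le x)\,dx.\tag{12}$$

**Case $\nu>1$.** Take $\delta=0$. For small $\epsilon$, $\alpha_1\ge(1+\nu)/2>1$, so $\pi=0$. By (11), $\mathbb E[1/X(t)]\le C$. Thus $\mathfrak I\lesssim NhA^2\le\epsilon^2$.

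In the two other cases, we choose $\delta\le h$ with $A\log(1/\delta)\le C$. Then (11) with $\lambda=\nu-A$, and (12), give
$$\mathbb P(X(t)\le x)\lesssim x^\nu\ \text{ for }x\ge\delta,\qquad\mathbb EG_h(X(t))\le2\,\mathbb EG_h(X(t)\vee h)\lesssim h^\nu.\tag{13}$$

**Case $\nu<1$.** Take $\delta=h$. By (12) and (13), $\mathbb E[1/(X(t)\vee h)]\lesssim h^{\nu-1}$, so $\mathfrak I\lesssim A^2Nh^\nu\le\epsilon^2$. By (10), $|\mathcal L_tG_h|\lesssim G_h/h$. Lemma 3 with $G=2G_h$ gives $N\pi\lesssim Nh^\nu\le\epsilon^\nu$.

**Case $\nu=1$.** Take the exponentially small level $\delta=he^{-1/A}$. By (12) and (13),
$$\mathbb E[1/(X(t)\vee\delta)]\lesssim1+\log(1/\delta)\lesssim1/A,$$
so $\mathfrak I\lesssim NhA\le\epsilon$. The function $\Phi(x)=\log(1+h^2/x^2)$ satisfies
$$\Phi'=-2G_h/x,\qquad|\mathcal L_t\Phi|=|(x\Phi')'|=2|G_h'|\lesssim G_h/h,\qquad\Phi(\delta)\ge2/A.$$
By (12) and (13), $\mathbb E\Phi(X(t)\vee\delta)\lesssim\int_0^\infty G_h\lesssim h$ and $\mathbb E|\mathcal L_t\Phi|(X(t))\lesssim1$. Lemma 3 with $G=\Phi(\cdot\vee\delta)/\Phi(\delta)$ gives $N\pi\lesssim NhA\le\epsilon$.

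In each case, the distance is at most $1/2$ for small $\epsilon$. The minimax risk is therefore $\gtrsim A^2\asymp h_*^{2\beta}$. □

## 7. Appendix

### 7.1. Inverse flows

The following is in Kunita (1990, Chapter 4). Under **[A1]**, the map sending the initial value of (1) to the solution at time $t$ is almost surely an increasing diffeomorphism of $\mathbb R$. Its inverse has the law of $x\mapsto\xi^x(t)$, where $\xi^x(0)=x$ and
$$d\xi^x(s)=(\sigma\partial_x\sigma-\mu)(t-s,\xi^x(s))\,ds+\sigma(t-s,\xi^x(s))\,dB(s).$$

### 7.2. Square-root processes

The equation of Section 4 has a pathwise unique nonnegative strong solution. Solutions with the same noise, ordered initial values and ordered drifts are ordered (Karatzas and Shreve, 1991, Propositions 5.2.13 and 5.2.18).

For constant coefficients $(\lambda,k)$ with $\lambda>0$, $k\ne0$, and initial value $x$, the solution has the law of $e^{kt}U((1-e^{-kt})/k)$. Here $U(0)=x$ and $2U$ is a squared Bessel process of dimension $2\lambda$. Let $\Gamma_a$ denote a gamma variable with shape $a$ and unit scale. Then (Göing-Jaeschke and Yor, 2003):

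- $U(s)$ has the law of $s\Gamma_{\lambda+P}$, where $P$ is Poisson with mean $x/s$;
- if $\lambda\ge1$, $U$ does not vanish at positive times;
- if $\lambda<1$, its first zero has the law of $x/\Gamma_{1-\lambda}$.

### 7.3. Polynomial approximation and Assouad's lemma

*Jackson's theorem.* A function of $\mathcal H(\beta,R)$ is within $Cm^{-\beta}$, in sup norm, of a polynomial of degree less than $m$.

*Markov's inequality.* A polynomial $P$ of degree at most $r$ satisfies $\sup_Q|P'|\le2r^2|Q|^{-1}\sup_Q|P|$ on any interval $Q$. Both results are in DeVore and Lorentz (1993).

*Assouad's lemma* (a consequence of Tsybakov, 2009, Theorem 2.12). Let $f_\omega=f_0+\sum_{l\le m}\omega_ls_l$, where the $s_l$ have disjoint supports and equal norms. Suppose that $d_{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le1/2$ whenever $\omega,\omega'\in\{0,1\}^m$ differ in one coordinate. Then every estimator satisfies $\max_\omega\mathbb E_\omega\|\widetilde f-f_\omega\|^2\ge m\|s_1\|^2/16$.
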